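\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Quantized Adam with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Chen, Shen, Huang, and Liu for distributed Adam with gradient quantization, weight quantization, and error feedback. The proof consists of two elementary lemmas about a single worker and one telescoping sum. It covers the single-machine and multi-worker theorems at once, with constants no larger than the original ones. In addition, the resulting bound has no explicit dependence on the dimension, allows any deterministic momentum schedule bounded away from one, and requires neither bounded iterates nor independent workers.
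\end{abstract}

\section{Introduction}

Large neural networks are commonly trained by many workers that exchange vectors with a parameter server, and this exchange can cost more than the computation itself. To reduce the cost, Chen, Shen, Huang, and Liu \cite{qadam} proposed a quantized version of Adam \cite{adam}. The server broadcasts quantized weights. Each worker returns a quantized Adam update and carries the quantization error over to the next round. For smooth nonconvex objectives, their main theorem bounds the expected squared gradient norm by $\mathcal{O}(\log T/\sqrt T)$ plus a term proportional to the weight quantization error.

The analysis in \cite{qadam} uses twelve lemmas. It introduces a surrogate second moment, splits the resulting error into five terms, bounds each by Young's inequality, and unrolls a recursion. The argument is then adapted to two further settings. We replace it with a single argument, which treats the three components of the algorithm as follows.

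\medskip
\noindent{\bf Adaptive learning rate.} Let $u_t=m_t/\sqrt{v_t+\epsilon}$ be the Adam direction. We estimate the difference $u_t-\beta_tu_{t-1}$. Up to one remainder, it is a multiple of the new stochastic gradient divided by the \emph{previous} denominator, so its conditional mean is explicit. The inequality $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ bounds the remainder with the dependence on $\epsilon$ that the theorem requires.

\medskip
\noindent{\bf Momentum.} We sum these differences with weights defined backward in time by $w_t=\alpha_t+\beta_{t+1}w_{t+1}$. With this choice the descent inequalities telescope. No term arises from the variation of $\alpha_t$ or $\beta_t$, and no momentum term is left at either end of the sum.

\medskip
\noindent{\bf Quantization.} After the usual change of variables for error feedback, both quantizers only displace the point at which the gradient is sampled. One use of the Lipschitz condition accounts for both.

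\medskip
Our contributions are the following:
\begin{itemize}
\item We prove the three convergence theorems of \cite{qadam} and their corollaries by one self-contained argument of about a page.
\item We obtain the constants as stated in \cite{qadam}. This includes the factor $4$ in the limiting error of the multi-worker theorem, for which the original proof arrives at $8$.
\item We remove the boundedness of the iterates, the independence of the workers, and the explicit dimension factors. We also cover varying momentum parameters, which the single-machine statements in \cite{qadam} permit although their proofs are written for a constant parameter.
\end{itemize}

\section{Related Works}

We review quantized methods first and analyses of Adam second, and indicate where each ingredient of our proof comes from. Table~\ref{tab} compares the settings of the closest works.

\subsection{Distributed Quantized Algorithms}

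Error feedback was used for distributed training by Seide et al.~\cite{seide}. Stich et al.~\cite{stich} and Karimireddy et al.~\cite{karimireddy} analyzed it by subtracting the stored error from the iterate. This device is also used in \cite{qadam}, and we keep it. Among later works, Chen et al.~\cite{efficient} replaced weight quantization by a second error feedback loop and obtained a logarithmic dependence on $1/\epsilon$. Li et al.~\cite{compams} compressed the gradients, ran AMSGrad on the server, and proved a linear speedup. Both results concern other algorithms. We are not aware of a later proof of the theorem of \cite{qadam} itself.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Analysis & method & quantized objects & momentum in the analysis\\
\hline
Chen et al.~\cite{qadam} & Adam & updates and weights & constant\\
Chen et al.~\cite{efficient} & Adam & updates, both directions & constant\\
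Li et al.~\cite{compams} & AMSGrad & gradients & constant\\
D\'efossez et al.~\cite{defossez} & Adam & none & constant\\
Alacaoglu et al.~\cite{alacaoglu} & AMSGrad & none & constant or non-increasing\\
He et al.~\cite{he} & Adam & none & any $\beta_t\in[0,\beta]$\\
This paper & Adam & updates and weights & any $\beta_t\in[0,\beta]$\\
\hline
\end{tabular}
\caption{Settings of the closest analyses.}
\label{tab}
\end{table}

\subsection{Adaptive Learning Rate}

The proof in \cite{qadam} follows Zou et al.~\cite{zou}. The simplified analysis of unquantized Adam by D\'efossez et al.~\cite{defossez}, which builds on Ward et al.~\cite{ward}, also uses a surrogate second moment and Young's inequality. It further needs a logarithmic summation lemma and a separate argument for momentum. Guo et al.~\cite{guo} gave a short proof in a different regime, where the momentum parameter approaches one as the target error decreases.

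Two works are closest to ours. In technique, it is that of Alacaoglu et al.~\cite{alacaoglu}, who removed momentum by summation by parts. Our telescoping step is a weighted form of their idea. Their nonconvex result concerns AMSGrad, whose denominator is monotone, and it requires a condition linking the two averaging parameters. In the form of the bound, it is that of He et al.~\cite{he}, who treated unquantized single-machine Adam with any $\beta_t\in[0,\beta]$. Their bound has the same structure as \eqref{eq:general} below, with a term of order $\sqrt d\,G^4\epsilon^{-3/2}(1-\theta_t)$ in place of our $G^3\epsilon^{-1}\sqrt{1-\theta_t}$. The latter form is the one that yields the constants of \cite{qadam}.

Two more ideas are borrowed. Comparing the denominator with its value from the previous step appears in Zaheer et al.~\cite{zaheer} and Zhou et al.~\cite{zhou}. Lyapunov functions containing the inner product of the gradient and the momentum appear, for example, in Gadat et al.~\cite{gadat} and Barakat and Bianchi \cite{barakat}.

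What we add is the way these ideas are combined: summation by parts is applied to the normalized direction $u_t$, with weights that make it exact. As a result, we need no surrogate second moment, no monotone denominator, no comparison of $m_t^2$ with $v_t$, no Young's inequality, and no logarithmic summation lemma. Like that of \cite{qadam}, our bound is polynomial in $1/\epsilon$. We do not claim the logarithmic dependence of \cite{defossez,efficient}.

\section{Main Results}

The problem is to minimize a differentiable, possibly nonconvex function $f:\mathbb{R}^d\to\mathbb{R}$ with $f^*=\inf f>-\infty$, using stochastic gradients. The norm is Euclidean, and squares, roots, products, and quotients of vectors are taken coordinatewise. In round $t$, a stochastic gradient $g_t$ is drawn at the quantized point $\hat x_t=Q_x(x_t)$. We write $\E_t$ for the expectation conditioned on the state of the algorithm just before this draw. The proof only needs this state to include $\hat x_t$ and the previous second moment $v_{t-1}$. The assumptions are those of \cite{qadam}.

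\begin{assumption}\label{a1}
The gradient $\nabla f$ is $L$-Lipschitz. Each stochastic gradient satisfies $\E_t[g_t]=\nabla f(\hat x_t)$ and $\|g_t\|\le G$ almost surely.
\end{assumption}

\begin{assumption}\label{a2}
For some $\delta_g\in(0,1]$, we have $\|z-Q_g(z)\|\le(1-\delta_g)\|z\|$ for all $z$.
\end{assumption}

\begin{assumption}\label{a3}
For some $\delta_x\ge0$, we have $\|x_t-Q_x(x_t)\|\le\delta_x$ for all $t$.
\end{assumption}

\begin{assumption}\label{a4}
The hyperparameters are deterministic, with $0\le\beta_t\le\beta<1$, $\alpha_t=\alpha/\sqrt t$, and $\theta_t=1-\theta/t$, where $\alpha>0$ and $0<\theta\le1$.
\end{assumption}

Our bounds are expressed through $H=\sqrt{G^2+\epsilon}$, $K=G/\sqrt\epsilon$, and
\begin{equation}\label{eq:constants}
A=\frac{H\,(f(x_1)-f^*)}{(1-\beta)\alpha},\qquad
B=\frac{HK^2}{(1-\beta)^2}\Big(\frac{2-\delta_g}{\delta_g}L\alpha+G\sqrt\theta\Big),\qquad
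R=\frac{2HLK\delta_x}{(1-\beta)^2}.
\end{equation}
The index $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run. All proofs are given in Section~\ref{sec:proofs}.

\subsection{Single-Machine Analysis}

Algorithm~\ref{alg} recalls the method on one machine. We state the effect of each quantizer separately.

\begin{algorithm}[ht]
\caption{Quantized Adam with error feedback \cite{qadam}}
\label{alg}
{\bf Input:} $x_1\in\mathbb{R}^d$, $\epsilon>0$, and $m_0=v_0=e_1=0$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $\hat x_t=Q_x(x_t)$;
\STATE draw a stochastic gradient $g_t$ at $\hat x_t$;
\STATE $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$, \quad $v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2$, \quad $u_t=m_t/\sqrt{v_t+\epsilon}$;
\STATE $q_t=Q_g(\alpha_tu_t+e_t)$, \quad $e_{t+1}=\alpha_tu_t+e_t-q_t$;
\STATE $x_{t+1}=x_t-q_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Gradient quantization]\label{t1}
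Let $Q_x$ be the identity, and let Assumptions \ref{a1}, \ref{a2}, and \ref{a4} hold. Then Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(x_\tau)\|^2\le\frac{A+B\sum_{t=1}^T1/t}{\sqrt T}.
\]
\end{theorem}

\begin{theorem}[Weight quantization]\label{t2}
Let $Q_g$ be the identity, and let Assumptions \ref{a1}, \ref{a3}, and \ref{a4} hold. Then, with $\delta_g=1$ in \eqref{eq:constants}, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(\hat x_\tau)\|^2\le\frac{A+B\sum_{t=1}^T1/t}{\sqrt T}+2R.
\]
\end{theorem}

Thus $\delta_g$ enters only the vanishing part of the bound, while $\delta_x$ determines its limit.

\subsection{Multi-Worker Analysis}

With $N$ workers, the server performs line 2 of Algorithm~\ref{alg} and broadcasts $\hat x_t$. Worker $i$ performs lines 3--5 with its own variables $g_t^{(i)},m_t^{(i)},v_t^{(i)},u_t^{(i)},e_t^{(i)}$ and sends $q_t^{(i)}$. The server then sets\footnote{The server pseudocode in the arXiv version of \cite{qadam} has a plus sign here. This is a misprint: the single-machine algorithm and the multi-worker proof there both use the minus sign.}
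\begin{equation}\label{eq:server}
x_{t+1}=x_t-\frac1N\sum_{i=1}^Nq_t^{(i)}.
\end{equation}
The following is the main theorem.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold for every worker. For any deterministic hyperparameters with $\alpha_1\ge\dots\ge\alpha_T>0$, $0\le\beta_t\le\beta<1$, and $0\le\theta_t\le1$,
\begin{equation}\label{eq:general}
\begin{split}
\sum_{t=1}^T\alpha_t\,\E\|\nabla f(\hat x_t)\|^2
&\le\frac{H\,(f(x_1)-f^*)}{1-\beta}\\
&\quad+\frac{H}{(1-\beta)^2}\sum_{t=1}^T\alpha_t\Big(\frac{2-\delta_g}{\delta_g}LK^2\alpha_t+GK^2\sqrt{1-\theta_t}+2LK\delta_x\Big).
\end{split}
\end{equation}
In particular, under Assumption~\ref{a4},
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat x_\tau)\|^2\le\frac{A+B\sum_{t=1}^T1/t}{\sqrt T}+2R.
\end{equation}
\end{theorem}

When the horizon is fixed in advance, the logarithmic factor disappears.

\begin{corollary}\label{c1}
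In Theorem~\ref{t3}, take $\alpha_t=\alpha/\sqrt T$ and $\theta_t=1-\theta/T$ with $\alpha>0$ and $0<\theta\le1$. Then $\E\|\nabla f(\hat x_\tau)\|^2\le R+\xi$ for every $\xi>0$ and $T\ge(A+B)^2/\xi^2$.
\end{corollary}

Finally, we compare with the original constants. They depend on an auxiliary number $\theta'\in(\beta^2,1)$ through $\gamma=\beta/\theta'$ and $C_1=\prod_{j:\,\theta_j<\theta'}(\theta_j/\theta')$. With the abbreviations
\[
H_d=\sqrt{G^2+\epsilon d},\qquad \kappa=\frac1{\sqrt{C_1}\,(1-\sqrt\gamma)},\qquad c=\theta_1C_1(1-\gamma),
\]
the constants of \cite[Theorem 3.3]{qadam} are
\begin{gather*}
C_8=\frac{2H_d(f(x_1)-f^*)}{(1-\beta)\alpha},\qquad
C_9=\frac{2H_d\kappa}{(1-\beta)\alpha}\Big(\frac{2-\delta_g}{\delta_g}LK^2\alpha^2+C_2\theta\Big),\qquad
C_{10}=\frac{4H_d\kappa LK\delta_x}{1-\beta},\\
C_2=\frac{5\alpha}{2\sqrt\theta}\bigg[GK^2+(1-\beta)GK^2\Big(1+\frac{\beta}{(1-\beta)\sqrt c}\Big)^2
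+\frac{\beta^2\big(d\sqrt\epsilon+HK^2+Hd\big)}{(1-\beta)c}\bigg].
\end{gather*}
These expressions presuppose $\delta_g>0$, $0<\theta<1$, and $\gamma<1$, since otherwise a denominator is not a positive real number. Hence the ranges in Assumptions \ref{a2} and \ref{a4} lose nothing.

\begin{corollary}[The theorem as stated in \cite{qadam}]\label{c2}
Let Assumptions \ref{a1}--\ref{a4} hold, with $\theta<1$ and $\gamma<1$. Then $A\le C_8/2$, $B\le C_9/2$, and $2R\le C_{10}$. Consequently,
\[
\E\|\nabla f(\hat x_\tau)\|^2\le\frac{C_8+C_9\sum_{t=1}^T1/t}{\sqrt T}+C_{10}.
\]
\end{corollary}

\begin{remark}
The same comparison gives the other results of \cite{qadam}. The three constants in their Theorem 3.1 are $(C_8,C_9,0)$, and those in their Theorem 3.2 are $(C_8,C_9,2C_{10})$ with $\delta_g=1$. So these theorems follow from Theorems \ref{t1} and \ref{t2}. Their three corollaries assert that accuracy $C_{10}+\xi$ is reached with $T=\mathcal{O}(1/\xi^2)$, where $C_{10}=0$ without weight quantization. This follows from Corollary~\ref{c1} with $\alpha=\theta=1$.
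\end{remark}

\section{Proof Details}\label{sec:proofs}

We first prove Theorem~\ref{t3} and then derive the other statements from it.

\subsection{Proof of Theorem \ref{t3}}

\begin{notation}
Let $h_t=\nabla f(\hat x_t)$. For each worker, let $u_0=0$ and $r_t=u_t-\beta_tu_{t-1}$. The two lemmas concern one worker, whose index is omitted. A bar denotes the average over the workers.
\end{notation}

\begin{lemma}\label{l1}
For every $t\ge1$, we have $\|u_t\|\le K$ and
\[
\E\ip{h_t}{r_t}\ge\frac{1-\beta}{H}\,\E\|h_t\|^2-GK^2\sqrt{1-\theta_t}.
\]
\end{lemma}

\begin{proof}
Both moments start at zero and are updated by convex combinations. Hence $\|m_t\|\le G$, and the coordinates of $v_t$ lie in $[0,G^2]$. Those of $s_t=\sqrt{v_t+\epsilon}$ therefore lie in $[\sqrt\epsilon,H]$, which gives $\|u_t\|\le K$. Substituting $\beta_tm_{t-1}=m_t-(1-\beta_t)g_t$ into $r_t$ yields
\begin{equation}\label{eq:split}
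r_t=(1-\beta_t)\frac{g_t}{s_{t-1}}+m_t\,\frac{s_{t-1}-s_t}{s_{t-1}s_t}.
\end{equation}
For the first term, $\E_t\ip{h_t}{g_t/s_{t-1}}=\ip{h_t}{h_t/s_{t-1}}\ge\|h_t\|^2/H$. For the second, in each coordinate we have $s_{t-1}s_t\ge\epsilon$ and
\[
|s_t-s_{t-1}|\le\sqrt{|v_t-v_{t-1}|}=\sqrt{(1-\theta_t)\,|g_t^2-v_{t-1}|}\le G\sqrt{1-\theta_t}.
\]
So the second term of \eqref{eq:split} has norm at most $K^2\sqrt{1-\theta_t}$. Since $\|h_t\|=\|\E_t[g_t]\|\le G$, the claim follows.
\end{proof}

\begin{lemma}\label{l2}
The stored errors satisfy
\[
\sum_{t=1}^T\alpha_t\|e_t\|\le\frac{1-\delta_g}{\delta_g}\,K\sum_{t=1}^T\alpha_t^2.
\]
\end{lemma}

\begin{proof}
Call the left side $S$. Assumption~\ref{a2} gives $\|e_{t+1}\|\le(1-\delta_g)(\|e_t\|+K\alpha_t)$. Since $e_1=0$ and $\alpha_t$ is non-increasing,
\[
S\le\sum_{t=1}^T\alpha_t\|e_{t+1}\|\le(1-\delta_g)\Big(S+K\sum_{t=1}^T\alpha_t^2\Big).
\]
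Solving for $S$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $y_t=x_t-\bar e_t$. By line 5 of Algorithm~\ref{alg} and \eqref{eq:server}, we have $y_{t+1}=y_t-\alpha_t\bar u_t$. Since $\|\bar u_t\|\le K$ and $\nabla f$ is $L$-Lipschitz,
\begin{align}
f(y_{t+1})&\le f(y_t)-\alpha_t\ip{\nabla f(y_t)}{\bar u_t}+LK^2\alpha_t^2,\label{eq:d1}\\
-\ip{\nabla f(y_{t+1})}{\bar u_t}&\le-\ip{\nabla f(y_t)}{\bar u_t}+LK^2\alpha_t.\label{eq:d2}
\end{align}
Put $w_{T+1}=\beta_{T+1}=0$, and define
\[
w_t=\alpha_t+\beta_{t+1}w_{t+1}\quad(t\le T),\qquad
V_t=f(y_t)-\beta_tw_t\ip{\nabla f(y_t)}{\bar u_{t-1}}\quad(t\le T+1).
\]
The weights are deterministic. Since $\alpha_t$ is non-increasing, backward induction gives
\begin{equation}\label{eq:w}
\alpha_t\le w_t\le\frac{\alpha_t}{1-\beta}\qquad(1\le t\le T).
\end{equation}
Multiplying \eqref{eq:d2} by $\beta_{t+1}w_{t+1}=w_t-\alpha_t\ge0$ and adding \eqref{eq:d1}, we get
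\[
V_{t+1}\le f(y_t)-w_t\ip{\nabla f(y_t)}{\bar u_t}+LK^2\alpha_tw_t
=V_t-w_t\ip{\nabla f(y_t)}{\bar r_t}+LK^2\alpha_tw_t.
\]
Now $\|h_t-\nabla f(y_t)\|\le L(\|\bar e_t\|+\delta_x)$ and $\|\bar r_t\|\le2K$, so
\[
w_t\ip{h_t}{\bar r_t}\le V_t-V_{t+1}+LKw_t\big(K\alpha_t+2\|\bar e_t\|+2\delta_x\big).
\]
We sum over $t$, noting that $V_1=f(x_1)$ and $V_{T+1}=f(y_{T+1})\ge f^*$. By the triangle inequality, Lemma~\ref{l2} also holds for $\bar e_t$. Together with \eqref{eq:w}, this gives
\begin{equation}\label{eq:upper}
\sum_{t=1}^Tw_t\ip{h_t}{\bar r_t}\le f(x_1)-f^*+\frac{LK}{1-\beta}\sum_{t=1}^T\alpha_t\Big(\frac{2-\delta_g}{\delta_g}K\alpha_t+2\delta_x\Big)
\end{equation}
almost surely. On the other hand, averaging Lemma~\ref{l1} over the workers and using \eqref{eq:w} gives
\begin{equation}\label{eq:lower}
\E\sum_{t=1}^Tw_t\ip{h_t}{\bar r_t}\ge\frac{1-\beta}{H}\sum_{t=1}^T\alpha_t\,\E\|h_t\|^2-\frac{GK^2}{1-\beta}\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}.
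\end{equation}
Combining \eqref{eq:upper} and \eqref{eq:lower} proves \eqref{eq:general}.

Under Assumption~\ref{a4}, the left side of \eqref{eq:general} is at least $\alpha\sqrt T\,\E\|h_\tau\|^2$. On the right side, $\alpha_t^2=\alpha^2/t$, $\alpha_t\sqrt{1-\theta_t}=\alpha\sqrt\theta/t$, and $\sum_{t=1}^T\alpha_t\le2\alpha\sqrt T$. Dividing by $\alpha\sqrt T$ proves \eqref{eq:rate}.
\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2} and the Corollaries}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Take $N=1$ in \eqref{eq:rate}, with $\delta_x=0$ for Theorem~\ref{t1} and $\delta_g=1$ for Theorem~\ref{t2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Here $\sum_t\alpha_t^2=\alpha^2$, $\sum_t\alpha_t\sqrt{1-\theta_t}=\alpha\sqrt\theta$, and $\sum_t\alpha_t=\alpha\sqrt T$. Dividing \eqref{eq:general} by $\alpha\sqrt T$ gives $\E\|h_\tau\|^2\le(A+B)/\sqrt T+R$.
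\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Since $0<C_1\le1$ and $\beta\le\sqrt\gamma<1$, we have $\kappa\ge1/(1-\beta)$. Also $H_d\ge H$, and the first term of $C_2$ alone gives $C_2\theta\ge\alpha\sqrt\theta\,GK^2$. Substituting these three inequalities into the definitions yields $C_8\ge2A$, $C_9\ge2B$, and $C_{10}\ge2R$. The bound then follows from \eqref{eq:rate}.
\end{proof}

\section{Conclusions}

We gave a short proof of the convergence of quantized Adam with error feedback in the stochastic nonconvex setting. One identity isolates the new gradient in the Adam direction, one recursion bounds the stored error, and backward weights make the descent inequalities telescope. The resulting inequality implies the single-machine and multi-worker theorems of Chen et al.~\cite{qadam} with their stated constants, and it holds under fewer hypotheses.

\begin{thebibliography}{99}\small

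\bibitem{alacaoglu}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms.
In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem{barakat}
A.~Barakat and P.~Bianchi.
Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization.
\emph{SIAM Journal on Optimization}, 31(1):244--274, 2021.

\bibitem{qadam}
C.~Chen, L.~Shen, H.~Huang, and W.~Liu.
Quantized Adam with error feedback.
\emph{ACM Transactions on Intelligent Systems and Technology}, 12(5), 2021.
We refer to the version arXiv:2004.14180.

\bibitem{efficient}
C.~Chen, L.~Shen, W.~Liu, and Z.-Q.~Luo.
Efficient-Adam: Communication-efficient distributed Adam.
arXiv:2205.14473, 2022.

\bibitem{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022. arXiv:2003.02395.

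\bibitem{gadat}
S.~Gadat, F.~Panloup, and S.~Saadane.
Stochastic heavy ball.
\emph{Electronic Journal of Statistics}, 12(1), 2018.

\bibitem{guo}
Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang.
A novel convergence analysis for algorithms of the Adam family.
arXiv:2112.03459, 2021.

\bibitem{he}
M.~He, Y.~Liang, J.~Liu, and D.~Xu.
Convergence of Adam for non-convex objectives: Relaxed hyperparameters and non-ergodic case.
arXiv:2307.11782, 2023.

\bibitem{karimireddy}
S.~P.~Karimireddy, Q.~Rebjock, S.~U.~Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{ICML}, 2019.

\bibitem{adam}
D.~P.~Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{ICLR}, 2015.

\bibitem{compams}
X.~Li, B.~Karimi, and P.~Li.
On distributed adaptive optimization with gradient compression.
In \emph{ICLR}, 2022. arXiv:2205.05632.

\bibitem{seide}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu.
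1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs.
In \emph{Interspeech}, 2014.

\bibitem{stich}
S.~U.~Stich, J.-B.~Cordonnier, and M.~Jaggi.
Sparsified SGD with memory.
In \emph{NeurIPS}, 2018.

\bibitem{ward}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
In \emph{ICML}, 2019.

\bibitem{zaheer}
M.~Zaheer, S.~J.~Reddi, D.~Sachan, S.~Kale, and S.~Kumar.
Adaptive methods for nonconvex optimization.
In \emph{NeurIPS}, 2018.

\bibitem{zhou}
D.~Zhou et al.
On the convergence of adaptive gradient methods for nonconvex optimization.
arXiv:1808.05671, 2018.

\bibitem{zou}
F.~Zou, L.~Shen, Z.~Jie, W.~Zhang, and W.~Liu.
A sufficient condition for convergences of Adam and RMSProp.
In \emph{CVPR}, 2019.

\end{thebibliography}

\end{document}
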